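\documentclass[10pt]{article}
\usepackage{mathtools,amssymb,amsthm,fullpage,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumptionL}{Assumption $\Lambda$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=0pt}
\allowdisplaybreaks
\title{\Large\textbf{Sharp Sensitivity Analysis in Finite Populations\\ via Cross-Unit Balancing}}
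\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitivity analysis asks which treatment effects remain plausible when hidden bias can change each unit's odds of treatment by a factor $\Lambda$. For i.i.d.\ samples, Dorn and Guo showed that quantile balancing gives the narrowest possible answer. They left open the finite population model, in which only the treatments are random. We solve that problem for every stationary ergodic data distribution: we characterize the narrowest limit of a design-based confidence interval, and give one finite-sample valid procedure that always attains it. Each endpoint is a quantile balancing bound adjusted for a latent covariate that makes the units independent, even when that covariate cannot be estimated. As a result, robustness depends on the independent noise in the outcomes, which can be arbitrarily smaller than their prediction error. We also give two closed-form analyses that can beat quantile balancing with the best possible cross-fitted quantiles. One is exactly minimax for every nonsingular residual covariance matrix and every sample size. The other behaves, in expectation, as if the quantile regression had seen a fraction $1/\Lambda$ of the missing potential outcomes.
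\end{abstract}

\noindent{\it Keywords:} unobserved confounding, design-based inference, partial identification, nugget effect

\section{Introduction}

Many observational studies cover a fixed collection of related units, such as all counties in a country or all twins in a registry. These studies are naturally analyzed in the finite population model. Potential outcomes are fixed numbers, and each unit is treated independently with its own unknown probability \cite{rosenbaum2002,rambachan}. Hidden bias arises when these probabilities line up with the outcomes. For example, counties with healthier residents may be more likely to adopt a health policy.

Suppose the probabilities are known up to a factor $\Lambda$ on the odds scale. We ask two questions.
\begin{enumerate}[label=(\arabic*)]
\item \emph{Partial identification.} Which average effects can no valid confidence interval exclude, however large the population?
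\item \emph{Sensitivity analysis.} Is there a procedure, valid in every finite population, that excludes all the others?
\end{enumerate}

The assumption is the marginal sensitivity model of Tan \cite{tan2006}. For i.i.d.\ sampling, Dorn and Guo \cite{dg} (hereafter DG) settled both questions. They refined the analysis of \cite{zsb} by requiring the putative propensity scores to be compatible with the data, and showed that it suffices to balance one conditional quantile of the outcome. Later work improved the estimation of these bounds \cite{dgk,tan2024}. A central lesson is that a study is robust to the extent that its outcomes can be \emph{predicted}.

DG list data-compatibility in the finite population model as a direction for future work. Existing design-based analyses include \cite{aronow,fogarty,rambachan}, and \cite{kline} study identification from the realized data matrix. To our knowledge, none determines how narrow a valid interval can be when outcomes are dependent across units.

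Our first contribution is to answer both questions for all stationary ergodic data (Theorems \ref{thm:set} and \ref{thm:sharp}). For i.i.d.\ data the answer is the DG interval. In general, independent assignment implies further balancing constraints, which link \emph{different} units. These allow the analyst to adjust for structure in the outcomes that no algorithm can predict.

Our second contribution is to evaluate the sharp bounds and to derive closed-form methods.
\begin{enumerate}
\item Hidden bias is at most an explicit multiple of the \emph{nugget}, the square root of the minimum of the residual spectral density. The multiple is optimal, and for Gaussian data a lower bound of the same form holds (Theorems \ref{thm:nugget} and \ref{thm:local}).
\item In a basic Gaussian model, quantile balancing with the best possible cross-fitted quantiles is strictly conservative unless the outcomes are independent or perfectly predictable. It can be conservative by an infinite factor (Corollary \ref{cor:gauss}).
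\item For clusters of $m$ identical units, the sharp bias is of order $(\Lambda-1)^m$, whereas quantile balancing gives order $\Lambda-1$ (Theorem \ref{thm:cluster}).
\item Without any stationarity, the minimax bound for a given residual covariance matrix is the value of a semidefinite program, and a quadratic statistic attains it (Theorem \ref{thm:minimax}).
\end{enumerate}

There are three limitations. The procedure that is sharp for every distribution is not computationally practical. For a given Gaussian field we determine the sharp width explicitly only up to a constant factor. Finally, the gains rely on the standard assumptions of independent assignment and no interference. Shared confounders are allowed, since the treatment probabilities may follow any pattern within their bounds.

\subsection{Setting and background}

Each of $n$ units has a fixed \emph{type} $\theta_i=(x_i,y_i(0),y_i(1),\pi_i)$, with covariates $x_i\in\R^p$. The treatments $Z_i\sim\textup{Bernoulli}(\pi_i)$ are independent. We observe $O_i=(X_i,Z_i,Y_i)$, where $X_i=x_i$ and $Y_i=y_i(Z_i)$. The estimand is
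\[
\psi(\theta)=\frac1n\sum_{i}\Delta_i,\qquad \Delta_i=y_i(1)-y_i(0).
\]
We write $\E_\theta$ and $\Pp_\theta$ for averages over the treatments alone. Estimating a mean under nonresponse is the special case $y_i(0)\equiv0$.

\section{The marginal sensitivity model}\label{sec:msm}

Fix $\Lambda>1$ and a nominal propensity score $e(\cdot)$ that is continuous and bounded away from $0$ and $1$. We treat $e$ as given and return to estimated scores in Section \ref{sec:universal}.

\begin{assumptionL}
For every unit, $\ell(x_i)\le\pi_i\le u(x_i)$, where
\[
\ell=\frac{e}{e+(1-e)\Lambda},\qquad u=\frac{e}{e+(1-e)/\Lambda}.
\]
\end{assumptionL}

We abbreviate $e_i=e(x_i)$, and similarly for other functions of $x$. Fix $\varepsilon>0$ with $\varepsilon\le\ell\le u\le1-\varepsilon$.

An estimator $T$ is \emph{conservative} if $\E_\theta[T]\ge\psi(\theta)$ for every $\theta$ satisfying Assumption $\Lambda$. An interval $C_n$ is \emph{honest} if $\Pp_\theta(\psi(\theta)\in C_n)\ge1-\alpha$ for every such $\theta$ with $\max_i|\Delta_i|\le n^{1/3}$. Some cap on individual effects is needed, as otherwise one unseen outcome could move $\psi$ arbitrarily. We mostly discuss upper bounds. Lower bounds follow on replacing $Y$ by $-Y$.

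We use quantile balancing in its dual form \cite{dgk,tan2024}. For $q=(q_1,q_0)$, define the score
\[
L_q(O)=q_1-q_0+Z\Big\{\frac{(Y-q_1)_+}{\ell}-\frac{(Y-q_1)_-}{u}\Big\}
+(1-Z)\Big\{\frac{(Y-q_0)_-}{1-u}-\frac{(Y-q_0)_+}{1-\ell}\Big\},
\]
where $t_\pm=\max(\pm t,0)$. Direct calculation gives
\begin{equation}\label{eq:gap}
\begin{split}
\E_\theta[L_q(O)]-\Delta={}&(\pi-\ell)\Big\{\frac{(y(1)-q_1)_+}{\ell}+\frac{(y(0)-q_0)_+}{1-\ell}\Big\}\\
&+(u-\pi)\Big\{\frac{(y(1)-q_1)_-}{u}+\frac{(y(0)-q_0)_-}{1-u}\Big\}\ \ge\ 0.
\end{split}
\end{equation}
Hence $n^{-1}\sum_iL_{\hat q_i}(O_i)$ is conservative whenever $\hat q_i$ depends only on the covariates and the other units' data. We call any such estimator \emph{cross-fitted quantile balancing}. It may use any learning algorithm, including one that knows the data distribution.

For a law $F$ of $O$ with $X=x$ fixed and $F(Z=1)\in[\ell(x),u(x)]$, let
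\[
B(F)=\inf_q\E_F[L_q(O)].
\]
Put $\tau=\Lambda/(\Lambda+1)$ and $\rho_\tau(t)=\tau t_++(1-\tau)t_-$. If $F(Z=1)=e$, and $\E_z$ denotes expectation given $Z=z$, then
\begin{equation}\label{eq:check}
\E_F[L_q]=\E_1[Y]-\E_0[Y]+(\Lambda-\Lambda^{-1})\big\{(1-e)\E_1[\rho_\tau(Y-q_1)]+e\,\E_0[\rho_{1-\tau}(Y-q_0)]\big\}.
\end{equation}
The minimizers are quantiles, and $B(F)$ is the DG bound for one covariate stratum. For Gaussian outcomes with standard deviations $\sigma_1,\sigma_0$ in the two arms, the minimized last term is
\begin{equation}\label{eq:clambda}
c_\Lambda\{(1-e)\sigma_1+e\sigma_0\},\qquad c_\Lambda=(\Lambda-\Lambda^{-1})\phi(z_\tau).
\end{equation}
Here $\phi$ and $z_\tau$ are the standard normal density and $\tau$-quantile.

\subsection{Sharpness and data-compatibility}

Honesty requires no model for the population. To compare honest intervals, we evaluate their width on data from a stochastic model, as in the theory of design sensitivity \cite{rosenbaum2004}.

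\begin{condition}\label{cond:stat}\textup{\textbf{(Stationary data)}}\\
The units form a cube of $n$ sites in $\Z^d$. The data are the restriction to this cube of a stationary ergodic field $(O_i)_{i\in\Z^d}$ with law $P$, and $\E_P|Y|^3<\infty$.
\end{condition}

Variables without an index refer to the unit at the origin. For a first example, take no covariates and
\begin{equation}\label{eq:example}
Z_i\overset{\text{iid}}{\sim}\textup{Bernoulli}(e),\qquad (Y_i)\text{ an independent, centered, stationary Gaussian field}.
\end{equation}
Suppose $Y$ has spectral density $f$ on $[-\frac12,\frac12]^d$. Three noise levels are relevant:
\[
\sigma^2=\int f\quad\ge\quad\sigma_{\rm loo}^2=\Big(\int 1/f\Big)^{-1}\quad\ge\quad\nu^2=\essinf f .
\]
The first is the variance of one outcome. The second is the error in predicting it from all the others \cite{kolmogorov}. The third is the largest variance of white noise that can be split off from the field. Define
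\begin{equation}\label{eq:kappa}
\kappa^2=\frac{(\Lambda-1)^2}{\Lambda}\Big\{\frac{(1-e)^2}{e}+\frac{e^2}{1-e}\Big\}.
\end{equation}

\begin{corollary}\label{cor:gauss}\textup{\textbf{(Quantile balancing is not sharp in finite populations)}}\\
In the model \eqref{eq:example}, suppose $f$ is not almost everywhere constant and $\sigma_{\rm loo}>0$.
\begin{enumerate}
\item Every cross-fitted quantile balancing bound has expectation at least $c_\Lambda\sigma_{\rm loo}$.
\item The narrowest limit of an honest interval is $[-\psi^+,\psi^+]$, where
\[
c_\Lambda\nu\le\psi^+\le\kappa\nu\qquad\text{and}\qquad\psi^+<c_\Lambda\sigma_{\rm loo}.
\]
\end{enumerate}
\end{corollary}

For an extreme case, take $d=1$ and $f(\omega)=1.1\,|2\omega|^{0.1}$. Then $\sigma^2=1$, $\sigma_{\rm loo}^2=0.99$ and $\nu=0$. The best predictor explains one percent of the variance, yet an honest interval shrinks to a point for every $\Lambda$.

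The explanation is a new data-compatibility constraint. Independent assignment injects independent noise into the data, and the data must have room for it. For any function $r$ and weights $w_i$,
\begin{equation}\label{eq:variance}
\Var_\theta\Big(\sum_iw_ir(O_i)\Big)=\sum_iw_i^2\,\pi_i(1-\pi_i)\big\{r(x_i,1,y_i(1))-r(x_i,0,y_i(0))\big\}^2 .
\end{equation}
The right side compares the two potential outcomes of each unit, which are never seen together. The left side is limited by the observed variability of the contrast $\sum_iw_ir(O_i)$. So the contrast that varies least constrains the counterfactuals, whether or not it helps with prediction.

Related ideas appear in work that uses neighbors as negative controls \cite{egami} and in work on spatial confounding \cite{guan,gilbert}. Those papers obtain point identification from additional assumptions, such as completeness, unconfoundedness at high frequencies, or a spatially smooth confounder. Our intervals need no such assumption to be valid.

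\section{Partial identification results}

Let $\Q(P)$ be the set of stationary laws $Q$ for $(\theta_i)_{i\in\Z^d}$ that satisfy Assumption $\Lambda$ and reproduce the data. That is, drawing $\theta\sim Q$ and then assigning treatments independently gives observations with law $P$. Define
\[
\Psi(P)=\{\E_Q[\Delta]:Q\in\Q(P)\}.
\]
Theorem \ref{thm:sharp} will show that this is exactly the set that honest intervals cannot rule out. Throughout this section we assume Condition \ref{cond:stat} and that $\Q(P)$ is nonempty.

\subsection{Partial identification via separating fields}

Let $S=(S_i)$ be a field with values in a Polish space, jointly stationary with the data on a possibly enlarged probability space. Call $S$ \emph{separating} if, conditionally on $S$, the covariates are fixed, the $O_i$ are independent, and $\Pp(Z_i=1\mid S)\in[\ell_i,u_i]$. Let $F_S$ be the conditional law of $O$ given $S$.

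\begin{theorem}\label{thm:set}\textup{\textbf{(Optimal bounds)}}\\
The set $\Psi(P)$ is a compact interval $[\psi^-,\psi^+]$, and
\[
\psi^+=\max_{S\textup{ separating}}\E[B(F_S)].
\]
If the data are i.i.d.\ with $P(Z=1\mid X)=e(X)$, then $S=X$ attains the maximum and $\Psi(P)$ is the DG interval.
\end{theorem}

The sharp bound thus adjusts for the least favorable covariate that explains all the dependence between units. That covariate need not be a function of the data. The theorem allows dependent treatments and any outcome distribution with a third moment, including discrete ones.

One consequence is a characterization of point identification. For a stationary field $R$, let $D(R)$ be the supremum of $\E|R-R'|$ over jointly stationary fields $S$ given which the $R_i$ are independent. Here $R'$ is a conditionally independent copy of $R$ given $S$. So $D(R)$ measures the largest independent noise component that $R$ can have.

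\begin{corollary}\label{cor:noise}\textup{\textbf{(Only independent noise can be confounded)}}\\
Suppose there are no covariates and $Y_i=\psi_0Z_i+R_i$, where the $Z_i$ are i.i.d.\ \textup{Bernoulli}$(e)$ and independent of $R$. Then
\[
\frac{1-\Lambda^{-1}}{2}\,D(R)\ \le\ \psi^+-\psi_0\ \le\ \frac{D(R)}{2\varepsilon(1-\varepsilon)}.
\]
In particular, $\Psi(P)$ is a point for one $\Lambda>1$ if and only if it is a point for every $\Lambda$.
\end{corollary}

\subsection{Bounds from the nugget}

For explicit bounds we turn to second moments. Define the \emph{nugget} $\nu(R)$ of a stationary field by
\[
\nu(R)^2=\inf\Big\{\Var\Big(\sum_iw_iR_i\Big): w\text{ finitely supported},\ \sum_iw_i^2=1\Big\}.
\]
If $R$ has a spectral density, then $\nu(R)^2$ is its essential infimum.

\begin{theorem}\label{thm:nugget}\textup{\textbf{(Nugget bound)}}\\
Suppose that, given all covariates, the $Z_i$ are independent \textup{Bernoulli}$(e(X_i))$. Suppose also that $R_i=Y_i-\mu(X_i,Z_i)$ has mean zero given all covariates and treatments. Let $\psi_0=\E[\mu(X,1)-\mu(X,0)]$. Then
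\[
\Psi(P)\subseteq\big[\psi_0\pm\E[\kappa(X)^2]^{1/2}\,\nu(R)\big].
\]
For every constant $e$ and every spectral density, some $P$ with this residual spectral density attains the upper endpoint.
\end{theorem}

For i.i.d.\ data, $\nu(R)$ is the residual standard deviation. The inclusion is then an instance of the omitted variable bias bound of Chernozhukov et al.\ \cite{ovb}. What is new is that the average of the spectrum can be replaced by its minimum.

Theorem \ref{thm:nugget} is most informative when both arms share the same structure. For small $\Lambda$ the next result removes this restriction. Suppose there are no covariates, and the $Z_i$ are i.i.d.\ Bernoulli$(e)$ and independent of a stationary field $(Y_i(1),Y_i(0))$. Let $\psi_0=\E[Y(1)-Y(0)]$, and let $\Gamma(j)$ be the $2\times2$ autocovariance at lag $j$. Define
\[
\nu_*=\sup_N\big\{(1-e)\sqrt{N_{11}}+e\sqrt{N_{00}}\big\}.
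\]
The supremum is over symmetric matrices $N$ with nonnegative diagonal for which $j\mapsto\Gamma(j)-N\,\ind\{j=0\}$ is still an autocovariance function. If $Y(1)=Y(0)=R$, then $\nu_*=\nu(R)$.

\begin{theorem}\label{thm:local}\textup{\textbf{(Heterogeneous effects)}}\\
In this setting:
\begin{enumerate}
\item $\limsup_{\Lambda\downarrow1}(\psi^+-\psi_0)/(\Lambda-1)\le\nu_*$.
\item If the potential outcomes are jointly Gaussian, then $\psi^+-\psi_0\ge c_\Lambda\nu_*$ for every $\Lambda$.
\end{enumerate}
\end{theorem}

Since $c_\Lambda\sim\sqrt{2/\pi}\,(\Lambda-1)$, this determines the first-order sensitivity of every such Gaussian field to within a factor of about $0.8$, for every $e$.

\subsection{Balancing with missing outcomes}

A second family of constraints applies even when control outcomes carry no information. Since $\pi_j\le u_j$, the ratio $\pi_j/u_j$ is a probability, and $Z_j/u_j$ estimates it without bias. We can therefore imitate, in expectation, a study in which more units were treated. Undoing random thinning with signed weights is an old idea in species estimation \cite{goodtoulmin}.

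Let $L^1_q(O)=q+Z\{(Y-q)_+/\ell-(Y-q)_-/u\}$ be the treated part of the score. Give each unit a set of neighbors $N_i$ not containing $i$. For each $J\subseteq N_i$, let $q_{i,J}$ be any quantile prediction based on the covariates and the treated outcomes of the units in $J$. The \emph{virtual balancing} bound is
\[
T_{\rm vb}=\frac1n\sum_i\sum_{J\subseteq N_i}\ \prod_{j\in J}\frac{Z_j}{u_j}\prod_{j\in N_i\setminus J}\Big(1-\frac{Z_j}{u_j}\Big)\,L^1_{q_{i,J}}(O_i).
\]
It is computable from the data, because a term vanishes unless every unit in $J$ is treated.

\begin{proposition}\label{prop:virtual}\textup{\textbf{(Virtual balancing)}}\\
Under Assumption $\Lambda$, $\E_\theta[T_{\rm vb}]\ge n^{-1}\sum_iy_i(1)$. If $\pi_i=e_i$ for all $i$, then
\[
\E_\theta[T_{\rm vb}]=\frac1n\sum_i\Big\{y_i(1)+(\Lambda-\Lambda^{-1})(1-e_i)\,\E_J\big[\rho_\tau(y_i(1)-q_{i,J})\big]\Big\},
\]
where $J$ contains each $j\in N_i$ independently with probability $e_j+(1-e_j)/\Lambda$.
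\end{proposition}

Ordinary cross-fitting gives the same formula with probability $e_j$. If one percent of units are treated and $\Lambda=2$, the effective training fraction rises from $1\%$ to $50.5\%$. The price is a variance that can grow exponentially in $|N_i|$. The control arm is handled symmetrically.

This training fraction is the largest possible. To see this, divide $\Z$ into consecutive clusters of size $m$ with a uniformly random offset, and let $X_i$ record position within the cluster. Let $Y(0)\equiv0$, let the vectors of treated outcomes be i.i.d.\ across clusters, and let the treatments be i.i.d.\ Bernoulli$(e)$ and independent of these.

\begin{theorem}\label{thm:cluster}\textup{\textbf{(Optimal bounds for clusters)}}
\begin{enumerate}
\item Suppose the units in a cluster share one value of $Y(1)$, and let $\bar\rho=\min_q\E[\rho_\tau(Y(1)-q)]$. Then
\[
\psi^+=\E[Y(1)]+(\Lambda-\Lambda^{-1})(1-e)^m(1-\Lambda^{-1})^{m-1}\bar\rho,
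\]
and virtual balancing attains this value in expectation. Cross-fitted quantile balancing has expectation at least $\E[Y(1)]+(\Lambda-\Lambda^{-1})(1-e)^m\bar\rho$.
\item Suppose instead that the outcomes in a cluster are i.i.d.\ from a random cluster-specific law on $[0,1]$. Let $\psi^{\rm or}$ be the DG bound of an oracle who knows these laws. Then, for every $e$,
\[
0\le\psi^+-\psi^{\rm or}\le(\Lambda-\Lambda^{-1})\sqrt{\Lambda/m}.
\]
\end{enumerate}
\end{theorem}

Part (ii) applies even when most clusters contain no treated unit, so that their quantiles cannot be estimated at all.

\section{Sensitivity analysis}

\subsection{A universally sharp interval}\label{sec:universal}

Our general procedure keeps every population that passes a growing list of cross-unit balance checks. Fix continuous functions $f_1,f_2,\ldots$ of the data field, with values in $[0,1]$, where $f_k$ depends on a finite set $W_k$ of sites. Choose them so that convergence of all their expectations implies weak convergence. Let $T_k$ be the average of $f_k$ over the $n$ translates of the data, wrapping around the faces of the cube.

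Call a putative population $\theta$ \emph{feasible} if it has the observed covariates, satisfies Assumption $\Lambda$, and obeys
\begin{align}
|T_k-\E_\theta[T_k]|&\le|W_k|\sqrt{\log(4n^2/\alpha)/(2n)}\qquad(k\le n),\label{eq:bal}\\
\frac1n\sum_i\Delta_i^2&\le\frac{8}{\varepsilon n}\sum_iY_i^2+\frac{2\log(2n/\alpha)}{\varepsilon^2n^{1/3}}.\label{eq:mom}
\end{align}
Let $\hat C_n$ be the smallest closed interval containing $\psi(\theta)$ for all feasible $\theta$. It does not depend on $P$.

\begin{theorem}\label{thm:sharp}\textup{\textbf{(Validity and sharpness)}}
\begin{enumerate}
\item For every $n$, the interval $\hat C_n$ is honest.
\item Assume Condition \ref{cond:stat}. If $\Q(P)$ is nonempty, the endpoints of $\hat C_n$ converge in probability to $\psi^-$ and $\psi^+$. Otherwise $\hat C_n$ is almost surely empty for all large $n$.
\item Assume Condition \ref{cond:stat} and that $\Q(P)$ is nonempty. For any honest intervals $C_n$ and any $\eta>0$,
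\[
\liminf_{n}P(\sup C_n\ge\psi^+-\eta)\ge1-\alpha,\qquad\liminf_nP(\inf C_n\le\psi^-+\eta)\ge1-\alpha.
\]
\end{enumerate}
\end{theorem}

Estimated propensity scores can be accommodated. Suppose the logits of $\hat e$ and $e$ differ uniformly by at most $\eta_n\to0$, with probability tending to one. On that event, the interval computed from $(\hat e,\Lambda\exp\eta_n)$ lies between those computed from $(e,\Lambda)$ and $(e,\Lambda\exp2\eta_n)$. It is therefore asymptotically valid, and the proof of (ii) shows that it has the same limit.

\subsection{Spectral balancing}

We now drop stationarity and turn \eqref{eq:variance} into a closed-form method. Let $h_i$ be the affine function that agrees with $1/\{\pi(1-\pi)\}$ at $\pi=\ell_i$ and $\pi=u_i$. Fix a positive semidefinite matrix $A$ with positive diagonal, and fitted values $\tilde\mu_i(z)$. These may depend on all the covariates. Write $r_i=Y_i-\tilde\mu_i(Z_i)$ and $t_i=\tilde\mu_i(1)-\tilde\mu_i(0)$. The \emph{spectral balancing} bound is
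\[
T(A,\tilde\mu)=\frac1n\sum_it_i+\frac1{2n}\Big\{r^\top Ar+\sum_i\frac{h_i(Z_i)}{A_{ii}}\Big\}.
\]

Given means $\mu_i(z)$ and a positive definite matrix $\Sigma$, let $\mathcal P(\mu,\Sigma)$ be the following set of data distributions. The $Z_i$ are independent Bernoulli$(e_i)$, and $R_i=Y_i-\mu_i(Z_i)$ satisfies $\E[R\mid Z]=0$ and $\E[RR^\top]=\Sigma$. Put $\psi_0=n^{-1}\sum_i\{\mu_i(1)-\mu_i(0)\}$.

\begin{theorem}\label{thm:minimax}\textup{\textbf{(Exact minimax bound)}}\\
Every $T(A,\tilde\mu)$ is conservative. For all $n$, $\mu$ and $\Sigma$,
\[
\min_{T\textup{ conservative}}\ \sup_{P\in\mathcal P(\mu,\Sigma)}\E_P[T]
=\psi_0+\max\Big\{\frac1n\sum_i\kappa_i\sigma_i:\ \diag(\sigma_1^2,\ldots,\sigma_n^2)\preceq\Sigma\Big\}.
\]
The minimum, taken over estimators whose expectations exist, is attained by a spectral balancing bound.
\end{theorem}

The constraint on the right is familiar from minimum trace factor analysis \cite{shapiro}. The optimal $(A,\tilde\mu)$ depends on $(\mu,\Sigma)$, but validity does not. Moreover, one may search a list of $K$ candidate pairs at little cost. For each pair, set
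\begin{align*}
\hat H&=\frac1n\sum_i\frac{h_i(Z_i)}{A_{ii}}+\frac1n\Big\{\frac{\log(2K/\alpha)}2\sum_i\frac{(h_i(1)-h_i(0))^2}{A_{ii}^2}\Big\}^{1/2},\\
\hat\nu&=n^{-1/2}\Big\{(r^\top Ar)^{1/2}+\big(4+2\sqrt{\log(8K/\alpha)}\big)\|A\|^{1/2}\big(n^{1/3}+\max_i|t_i|\big)\Big\},
\end{align*}
where $\|A\|$ is the operator norm.

\begin{proposition}\label{prop:ci}\textup{\textbf{(Inference)}}\\
The intersection over the list of the intervals $[n^{-1}\sum_it_i\pm\hat H_+^{1/2}\hat\nu]$ is honest.
\end{proposition}

The second terms in $\hat H$ and $\hat\nu$ vanish asymptotically if $\|A\|$, $1/A_{ii}$ and $t_i$ are bounded and $\log K=o(n^{1/3})$. Apart from these terms, the upper endpoint replaces the arithmetic mean in $T(A,\tilde\mu)$ by a geometric mean.

\section{Numerical example}

High-dimensional covariates create the same kind of dependence as space or family. Let $X$ be an $n\times p$ matrix of independent standard normals, with $p/n\to\gamma\in(0,\infty)$. Let
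\[
Y=\psi_0Z+X\beta+\xi,\qquad\beta\sim\N(0,s^2I/p),\qquad\xi\sim\N(0,\sigma^2I),\qquad Z_i\overset{\text{iid}}\sim\textup{Bernoulli}(e),
\]
with $X,\beta,\xi,Z$ independent. The analyst does not observe $\beta$.

\begin{corollary}\label{cor:highdim}\textup{\textbf{(Many covariates)}}\\
Let $\nu^2=\sigma^2+s^2(1-\gamma^{-1/2})_+^2$ and $\eta>0$.
\begin{enumerate}
\item Some interval from Proposition \ref{prop:ci} lies in $[\psi_0\pm(\kappa\nu+\eta)]$ with probability tending to one.
\item Every honest interval satisfies $\liminf_n\Pp(\sup C_n\ge\psi_0+c_\Lambda\nu-\eta)\ge1-\alpha$.
\item If $\sigma=0$ and $\gamma>1$, cross-fitted quantile balancing has expectation at least $\psi_0+c_\Lambda s\sqrt{1-1/\gamma}-o(1)$.
\end{enumerate}
\end{corollary}

The limiting width in (i) does not grow with the number of covariates until $p=n$. Table \ref{tab} evaluates the three formulas beyond that point. Because $\kappa>c_\Lambda$, quantile balancing remains the better closed-form method when the outcomes are nearly independent Gaussians.

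\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$p/n$&1.25&2&4&10\\
\midrule
Lower bound for every honest interval&0.06&0.16&0.27&0.37\\
Spectral balancing&0.07&0.21&0.35&0.48\\
Lower bound for cross-fitted quantile balancing&0.24&0.39&0.47&0.52\\
\bottomrule
\end{tabular}
\caption{\textit{Limiting half-widths from Corollary \ref{cor:highdim}, with $e=1/2$, $\Lambda=2$, $s=1$ and $\sigma=0$.}}\label{tab}
\end{table}

\section{Conclusion}

In a finite population, data-compatibility constrains the units jointly. The sharp bounds adjust for a latent covariate that explains all dependence between units, and they can be far narrower than any bound based on predicting outcomes.

Three problems remain. The first is to find the exact constant in Corollary \ref{cor:gauss}. The second is to find an efficient algorithm that is sharp for a broad class of distributions. The third is to extend Theorem \ref{thm:sharp} from lattices to general networks.

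\appendix
\section{Appendix: proofs}

The proofs are ordered so that each uses only earlier ones.

\subsection{Supporting lemmas}

The first lemma is DG's binary-confounder construction, with $F(Z=1)$ allowed to differ from $e$.

\begin{lemma}\label{lem:one}
Let $F$ be a law of $O$ with fixed covariate, integrable outcome, and $F(Z=1)\in[\ell,u]$. There is a random type, whose law depends measurably on $F$, that satisfies Assumption $\Lambda$, generates $F$, and has $\E[\Delta]=B(F)$.
\end{lemma}

\begin{proof}
Write $\bar\pi=F(Z=1)=a\ell+(1-a)u$ with $a\in[0,1]$. Set $t_1=1-a\ell/\bar\pi$ and $t_0=1-a(1-\ell)/(1-\bar\pi)$. Let $F_z^{-1}$ be the quantile function of $Y$ given $Z=z$, and let $U$ be uniform on $(0,1)$. With probability $a$, take $\pi=\ell$ and $y(z)=F_z^{-1}(t_z+(1-t_z)U)$. Otherwise take $\pi=u$ and $y(z)=F_z^{-1}(t_zU)$.

By Bayes' rule, $\Pp(\pi=\ell\mid Z=z)=1-t_z$. So the argument of $F_z^{-1}$ is uniform given $Z=z$, and the type generates $F$. By \eqref{eq:gap}, $\E[\Delta]\le B(F)$. If $0<a<1$, the choice $q_z=F_z^{-1}(t_z)$ makes \eqref{eq:gap} vanish. If $a=1$ or $a=0$, the expectation of \eqref{eq:gap} tends to zero as both $q_z\to-\infty$ or both $q_z\to+\infty$, respectively.
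\end{proof}

Each potential outcome is revealed with probability at least $\varepsilon$. So if $Q$ generates $P$, then for every $\varphi\ge0$,
\begin{equation}\label{eq:dom}
\E_Q[\varphi(x,y(z))]\le\varepsilon^{-1}\E_P[\varphi(X,Y)].
\end{equation}
In particular, $\E_Q|\Delta|^3$ is bounded over $\Q(P)$.

\begin{lemma}\label{lem:compact}
Let $Q_k$ be stationary laws of types that satisfy the sensitivity assumption with parameters $\Lambda_k\to\Lambda$. Suppose their data laws converge weakly to $P$ and $\sup_k\E_{Q_k}[\Delta^2]<\infty$. Then, along a subsequence, $Q_k$ converges weakly to some $Q\in\Q(P)$ and $\E_{Q_k}[\Delta]\to\E_Q[\Delta]$.
\end{lemma}

\begin{proof}
By \eqref{eq:dom}, with a smaller $\varepsilon$ if necessary, the one-site marginals are tight. By stationarity, so are the $Q_k$. Let $Q$ be a subsequential limit. It is stationary, and it satisfies Assumption $\Lambda$ because $\ell$ and $u$ are continuous in $(x,\Lambda)$.

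If $f$ is a bounded continuous function of finitely many observations, then $\E_\theta[f]$ is a finite sum over assignments and is bounded and continuous in $\theta$. Hence $Q$ generates $P$. The second moment bound gives uniform integrability, so the means converge.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $g=1/\{e(1-e)\}$. Then $h(\pi)\ge1/\{\pi(1-\pi)\}$ on $[\ell,u]$, and $h(e)=g+\kappa^2$.
\end{lemma}

\begin{proof}
The function $1/\{\pi(1-\pi)\}=1/\pi+1/(1-\pi)$ is convex, which gives the inequality. At $e$, the chord of $1/\pi$ exceeds $1/e$ by
\[
\frac1e\cdot\frac{e-\ell}{\ell}\cdot\frac{u-e}{u}=\frac{(1-e)^2}{e}(\Lambda-1)(1-\Lambda^{-1}).
\]
Exchanging the arms gives the other term of \eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:set} and Corollary \ref{cor:noise}}

\begin{proof}[Proof of Theorem \ref{thm:set}]
The set $\Q(P)$ is convex, so $\Psi(P)$ is an interval. It is compact by \eqref{eq:dom} and Lemma \ref{lem:compact}.

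Let $S$ be separating. Given $S$, draw the types independently, applying Lemma \ref{lem:one} to the conditional law of each $O_i$. The resulting field is stationary and generates $P$. Hence $\E[B(F_S)]\le\psi^+$.

Conversely, let $Q$ attain $\psi^+$. The field $S=\theta$ is separating, and $B(F_\theta)\ge\Delta$ by \eqref{eq:gap}. So this field attains the maximum.

For i.i.d.\ data, $S=X$ is separating. Let $q(X)$ be the conditional quantiles that minimize \eqref{eq:check}. For every $Q\in\Q(P)$, \eqref{eq:gap} gives $\E_Q[\Delta]\le\E_P[L_{q(X)}]=\E[B(F_X)]$. So $S=X$ is optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Suppose the $R_i$ are independent given $S$, and take $(S,R)$ independent of the treatments. Then $S$ is separating. Both check functions in \eqref{eq:check} are at least $(1-\tau)|\cdot|$. Also, $\E[|R-q|\mid S]\ge\frac12\E[|R-R'|\mid S]$ for every $q$. Since $(\Lambda-\Lambda^{-1})(1-\tau)=1-\Lambda^{-1}$, Theorem \ref{thm:set} gives the lower bound.

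For any $Q\in\Q(P)$, the variables $R_i=Y_i-\psi_0Z_i$ are independent given $\theta$. Each takes two values at distance $|\Delta_i-\psi_0|$. Therefore
\[
D(R)\ge2\,\E_Q[\pi(1-\pi)|\Delta-\psi_0|]\ge2\varepsilon(1-\varepsilon)\,|\E_Q[\Delta]-\psi_0|.
\]
This gives the upper bound. It also shows that $\Psi(P)$, which contains $\psi_0$, is a point exactly when $D(R)=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\emph{Part (i).} We show that the true population is feasible with probability at least $1-\alpha/n$. Changing one treatment changes $T_k$ by at most $|W_k|/n$. By McDiarmid's inequality, each constraint in \eqref{eq:bal} fails with probability at most $\alpha/(2n^2)$.

For \eqref{eq:mom}, let $V=\sum_i\Delta_i^2$. There is nothing to prove unless $V>2\varepsilon^{-2}n^{2/3}\log(2n/\alpha)$. Let $I_i$ indicate that unit $i$ reveals a potential outcome of largest absolute value. These indicators are independent, $\E_\theta[I_i]\ge\varepsilon$, and $Y_i^2\ge I_i\Delta_i^2/4$. Since $\sum_i\Delta_i^4\le n^{2/3}V$, Hoeffding's inequality gives
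\[
\Pp_\theta\Big(\sum_iI_i\Delta_i^2\le\varepsilon V/2\Big)\le\exp\Big(-\frac{\varepsilon^2V}{2n^{2/3}}\Big)\le\frac{\alpha}{2n}.
\]
Outside this event, $V\le8\varepsilon^{-1}\sum_iY_i^2$. A union bound completes the argument.

\emph{Part (iii).} Let $Q$ attain $\psi^+$. The data laws of its ergodic components are stationary and average to the ergodic law $P$, so almost all of them equal $P$. These components have mean effect at most $\psi^+$, and their average mean effect is $\psi^+$. We may therefore take $Q$ ergodic.

Draw $\theta\sim Q$ and restrict it to the cube. By the ergodic theorem, $\psi(\theta)\to\psi^+$. Also, $Q(\max_i|\Delta_i|>n^{1/3})\le n\,Q(|\Delta|^3>n)\to0$. Applying honesty conditionally on $\theta$ shows that $C_n$ contains a point above $\psi^+-\eta$ with probability at least $1-\alpha-o(1)$. This event depends only on the data, whose law is $P$. The lower endpoint is handled in the same way.

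\emph{Part (ii).} Almost surely, $T_k\to\E_P[f_k]$ for every $k$, and $n^{-1}\sum_iY_i^2\to\E_P[Y^2]$. Fix such a realization, and let $\theta^{(n)}$ be feasible for infinitely many $n$. Extend $\theta^{(n)}$ periodically to $\Z^d$ and translate it uniformly at random. This gives a stationary law $Q_n$ with $\E_{Q_n}[\Delta]=\psi(\theta^{(n)})$.

Once the cube is wider than $W_k$, the mean of $f_k$ under the data law of $Q_n$ is exactly $\E_{\theta^{(n)}}[T_k]$. By \eqref{eq:bal}, these data laws converge weakly to $P$. By \eqref{eq:mom}, $\E_{Q_n}[\Delta^2]$ is bounded. Lemma \ref{lem:compact} now shows that $\Q(P)$ is nonempty and that every subsequence of $\psi(\theta^{(n)})$ has a further subsequence converging to a point of $\Psi(P)$. The same holds if feasibility is defined with parameters $\Lambda_n\to\Lambda$.

This proves the claim for empty $\Q(P)$. Otherwise it shows that, for every $\eta>0$, eventually $\hat C_n\subseteq[\psi^--\eta,\psi^++\eta]$. Finally, the proof of (iii) with coverage $1-\alpha/n$ shows that $\hat C_n$ reaches within $\eta$ of both endpoints with probability tending to one.
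\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax} and Proposition \ref{prop:ci}}

Write $v_i=\pi_i(1-\pi_i)$. Given $\theta$, the $r_i$ are independent with variances $v_i(\Delta_i-t_i)^2$. Since $A\succeq0$,
\begin{equation}\label{eq:quad}
\E_\theta[r^\top Ar]\ge\sum_iA_{ii}v_i(\Delta_i-t_i)^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Conservativeness.} We have $\Delta_i-t_i\le\frac12A_{ii}v_i(\Delta_i-t_i)^2+\frac12(A_{ii}v_i)^{-1}$. Lemma \ref{lem:chord} gives $1/v_i\le h_i(\pi_i)=\E_\theta[h_i(Z_i)]$. Sum over $i$ and apply \eqref{eq:quad}.

\emph{Upper bound.} The program is concave in the variables $\sigma_i^2$, has a compact feasible set, and is strictly feasible. A maximizer has every $\sigma_i>0$, because the square root has infinite slope at zero. The Karush--Kuhn--Tucker conditions provide $A\succeq0$ with
\[
A_{ii}=\kappa_i/\sigma_i,\qquad\tr(A\Sigma)=\sum_iA_{ii}\sigma_i^2=\sum_i\kappa_i\sigma_i .
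\]
Take $\tilde\mu_i(z)=\mu_i(z)-g_i(z-e_i)/A_{ii}$. For every $P\in\mathcal P(\mu,\Sigma)$,
\[
\sum_it_i=n\psi_0-\sum_i\frac{g_i}{A_{ii}},\qquad
\E_P[r^\top Ar]=\tr(A\Sigma)+\sum_i\frac{g_i}{A_{ii}},\qquad
\E_P[h_i(Z_i)]=g_i+\kappa_i^2 .
\]
The terms in $g_i$ cancel, leaving $\E_P[T(A,\tilde\mu)]=\psi_0+n^{-1}\sum_i\kappa_i\sigma_i$.

\emph{Lower bound.} Draw $S\sim\N(0,\Sigma-\diag(\sigma_i^2))$. Independently, draw independent $\pi_i\in\{\ell_i,u_i\}$ with means $e_i$. Set
\begin{equation}\label{eq:worst}
y_i(1)=\mu_i(1)+S_i+\frac{\sigma_i}{\kappa_i}\Big(\frac1{\pi_i}-\frac1{e_i}\Big),\qquad
y_i(0)=\mu_i(0)+S_i-\frac{\sigma_i}{\kappa_i}\Big(\frac1{1-\pi_i}-\frac1{1-e_i}\Big).
\end{equation}
We have $\E[\pi_i(1/\pi_i-1/e_i)]=0$ and $\E[\pi_i(1/\pi_i-1/e_i)^2]=\E[1/\pi_i]-1/e_i$, and likewise for controls. By Lemma \ref{lem:chord}, $\E[1/v_i]-g_i=\kappa_i^2$. So $R_i-S_i$ has mean zero given $Z_i$ and has variance $\sigma_i^2$. The pairs $(Z_i,R_i-S_i)$ are independent of each other and of $S$. Thus the data law $P$ belongs to $\mathcal P(\mu,\Sigma)$.

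The same identity gives $\E[\Delta_i]=\mu_i(1)-\mu_i(0)+\kappa_i\sigma_i$. Every conservative $T$ therefore has $\E_P[T]\ge\E[\psi(\theta)]=\psi_0+n^{-1}\sum_i\kappa_i\sigma_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ci}]
Fix one pair. Since $r_i=y_i(0)-\tilde\mu_i(0)+(\Delta_i-t_i)Z_i$, the function $G=(r^\top Ar)^{1/2}$ is convex in $Z\in[0,1]^n$. Its Lipschitz constant is at most $M=\|A\|^{1/2}(n^{1/3}+\max_i|t_i|)$. For such a function of independent $[0,1]$-valued variables, Talagrand's inequality \cite[Corollary 4.10]{ledoux} states that
\[
\Pp_\theta(|G-\operatorname{med}G|\ge s)\le4\exp\{-s^2/(4M^2)\}.
\]
Integrating gives $\E_\theta[G^2]^{1/2}\le\operatorname{med}G+4M$. Hence $\E_\theta[G^2]\le n\hat\nu^2$, except with probability $\alpha/(2K)$.

By Hoeffding's inequality and Lemma \ref{lem:chord}, $n^{-1}\sum_i(A_{ii}v_i)^{-1}\le\hat H$, except with probability $\alpha/(2K)$. When both bounds hold, Cauchy--Schwarz and \eqref{eq:quad} give $|n^{-1}\sum_i(\Delta_i-t_i)|^2\le\hat H\hat\nu^2$. Take a union bound over the list.
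\end{proof}

\subsection{Proof of Theorems \ref{thm:nugget} and \ref{thm:local}}

\begin{proof}[Proof of Theorem \ref{thm:nugget}]
Fix $Q\in\Q(P)$. Write $b=\E_Q[\Delta]-\psi_0$, $\bar g=\E[g(X)]$, $\bar\kappa^2=\E[\kappa(X)^2]$ and $\nu=\nu(R)$. For $s\in\R$, let $r_i=R_i+sg_i(Z_i-e_i)$. For any unit vector $w$, the hypotheses give
\[
\Var\Big(\sum_iw_ir_i\Big)=\Var\Big(\sum_iw_iR_i\Big)+s^2\bar g.
\]
This variance is at least the expected conditional variance given $\theta$. Apply \eqref{eq:variance} and stationarity, then minimize over $w$, to obtain
\[
\E_Q\big[v\,\{\Delta-\mu(X,1)+\mu(X,0)+sg(X)\}^2\big]\le\nu^2+s^2\bar g .
\]
By Lemma \ref{lem:chord}, $\E_Q[1/v]\le\E_P[h(Z)]=\bar g+\bar\kappa^2$. Cauchy--Schwarz yields
\[
(b+s\bar g)^2\le(\bar g+\bar\kappa^2)(\nu^2+s^2\bar g).
\]
At $s=b/\bar\kappa^2$ this reduces to $b^2\le\bar\kappa^2\nu^2$.

For attainment, given a spectral density $f$, let $\nu^2=\essinf f$. Use \eqref{eq:worst} with $\mu\equiv0$, $\sigma_i=\nu$, and $S$ Gaussian with spectral density $f-\nu^2$. The data are mixing, their residual spectral density is $f$, and $\E[\Delta]=\kappa\nu$.
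\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Center both potential outcomes, so that $\psi_0=0$.

\emph{Part (i).} Let $\delta=\Lambda-1\to0$ along a sequence attaining the limit superior, and take an optimal $Q$ for each $\delta$. Put $w_i=(\pi_i-e)/\{\delta e(1-e)\}$. Assumption $\Lambda$ implies $|w_i|\le1$. Define
\[
V_i=\Big(\frac{\pi_iy_i(1)}e,\ \frac{(1-\pi_i)y_i(0)}{1-e},\ w_i\Big)
=\E_\theta\Big(\frac{Z_iY_i}{e},\ \frac{(1-Z_i)Y_i}{1-e},\ \frac{Z_i-e}{\delta e(1-e)}\Big).
\]
This field has mean zero. Because assignments are independent, its autocovariance at lag $j\ne0$ equals that of the observed vector on the right, which is $\diag(\Gamma(j),0)$.

At lag zero, the variance of the first coordinate is $\E_Q[(\pi/e)\cdot\pi y(1)^2/e]=\{1+O(\delta)\}\Var(Y(1))$. The second coordinate is similar. Along a subsequence, the lag-zero covariance therefore converges to
\[
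\begin{pmatrix}\Gamma(0)+M&-b\\-b^\top&a\end{pmatrix},
\]
where $M$ is symmetric with zero diagonal, $b=(b_1,b_0)^\top$, and $a\le1$. The limiting autocovariance function is positive semidefinite, and remains so if $a$ is raised to $1$. Taking a Schur complement shows that $\Gamma(j)-(bb^\top-M)\ind\{j=0\}$ is positive semidefinite. The diagonal of $bb^\top-M$ is $(b_1^2,b_0^2)$, so $(1-e)|b_1|+e|b_0|\le\nu_*$.

Finally, $\E_Q[\pi y(1)]=\E_Q[(1-\pi)y(0)]=0$ implies
\[
\E_Q[\Delta]/\delta=-(1-e)\E_Q[w\,y(1)]-e\,\E_Q[w\,y(0)].
\]
By \eqref{eq:dom}, $y(1)$ and $y(0)$ differ from the first two coordinates of $V$ by $O(\delta)$ in $L^1$. So the right side tends to $(1-e)b_1+eb_0\le\nu_*$.

\emph{Part (ii).} For an admissible $N$, let $S_i=(S_i(1),S_i(0))$ be a centered Gaussian field with autocovariance $\Gamma(j)-N\ind\{j=0\}$. Given $S$, independently for each unit, draw $Z_i\sim\textup{Bernoulli}(e)$ and $Y_i\mid Z_i=z\sim\N(S_i(z),N_{zz})$.

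Given the treatments, these outcomes are centered Gaussian with the same covariance as under $P$. The off-diagonal entry of $N$ plays no role, because no unit is seen in both arms. So $S$ is separating, and Theorem \ref{thm:set} and \eqref{eq:clambda} give the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

\begin{proof}
Let $m_i=\E[Y_i\mid Y_j,\,j\ne i]$. By Kolmogorov's interpolation formula, $\xi_i=(Y_i-m_i)/\sigma_{\rm loo}$ is a unit-variance Gaussian field with spectral density $\sigma_{\rm loo}^2/f$. Given all other units, $Z_i$ and $Y_i\sim\N(m_i,\sigma_{\rm loo}^2)$ are independent. So (i) follows from \eqref{eq:check} and \eqref{eq:clambda}.

In (ii), the data law is invariant under $Y\mapsto-Y$, so $\psi^-=-\psi^+$. Theorems \ref{thm:nugget}, \ref{thm:local} and \ref{thm:sharp} give everything except the strict inequality.

Let $Q$ attain $\psi^+$. Put $k_1=z_\tau$ and $k_0=z_{1-\tau}$, and use the predictions $q_z=m_i+\sigma_{\rm loo}k_z$ for unit $i$. Given $\theta$, these are independent of $Z_i$. So $c_\Lambda\sigma_{\rm loo}-\psi^+$ is the expectation of the nonnegative right side of \eqref{eq:gap}.

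Suppose this expectation is zero. Then $Y_i>q_{Z_i}$ forces $\pi_i=\ell$, and $Y_i<q_{Z_i}$ forces $\pi_i=u$. Thus, almost surely,
\[
\pi_i=u-(u-\ell)\,\ind\{\xi_i>k_{Z_i}\}\quad\text{for all }i.
\]
Since $1/f$ is not constant, $\Cov(\xi_i,\xi_j)\ne0$ for some $i\ne j$. Bivariate normal orthant probabilities increase strictly with the correlation. So, given any values of the treatments, the two indicators have a covariance of the same strict sign as $\Cov(\xi_i,\xi_j)$. Their conditional means depend only on $Z_i$ and $Z_j$ respectively, and hence are independent. It follows that $\Cov(\pi_i,\pi_j)\ne0$. But independent assignment implies $\Cov(\pi_i,\pi_j)=\Cov(Z_i,Z_j)=0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:virtual} and Theorem \ref{thm:cluster}}

\begin{proof}[Proof of Proposition \ref{prop:virtual}]
Whenever a term is nonzero, $q_{i,J}$ is evaluated at the fixed numbers $(y_j(1))_{j\in J}$. By independence, the term has expectation
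\[
\prod_{j\in J}\frac{\pi_j}{u_j}\prod_{j\in N_i\setminus J}\Big(1-\frac{\pi_j}{u_j}\Big)\,\E_\theta[L^1_{q_{i,J}}(O_i)].
\]
The products are nonnegative and sum to one over $J$. The last factor is at least $y_i(1)$, by the treated part of \eqref{eq:gap}. For the second claim, use $e_j/u_j=e_j+(1-e_j)/\Lambda$ and the treated part of \eqref{eq:check}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
Every $Q\in\Q(P)$ has $y(0)=0$, by \eqref{eq:dom}. By stationarity, $\E_Q[\Delta]$ is the expected average of $y_i(1)$ over a cluster. Apply Proposition \ref{prop:virtual} to one cluster, with $N_i$ the rest of that cluster. This gives
\begin{equation}\label{eq:clusterub}
\psi^+\le\E_P[T_{\rm vb}]=\E[Y(1)]+(\Lambda-\Lambda^{-1})(1-e)\,\E[\rho_\tau(Y_i(1)-q_{i,J})]
\end{equation}
for predictions that treat the units symmetrically.

\emph{Part (i), upper bound.} Predict the common value if $J$ is nonempty, and a marginal $\tau$-quantile $q^*$ otherwise. The set $J$ is empty with probability $\{(1-e)(1-\Lambda^{-1})\}^{m-1}$, so \eqref{eq:clusterub} gives the stated value.

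For cross-fitting, with probability $(1-e)^{m-1}$ no other unit in the cluster is treated. On that event the other units' data say nothing about $Y_i(1)$. The claim about cross-fitting then follows from \eqref{eq:check}.

\emph{Part (i), lower bound.} Let $(y,\zeta)$ have the following law $F$. The variable $y$ is distributed as $Y(1)$. We set $\zeta=\Lambda$ on the top $1-\tau$ of its distribution, splitting an atom at $q^*$ at random, and $\zeta=-1$ elsewhere. Then $\E_F[\zeta]=0$ and $\E_F[\zeta y]=\E_F[\zeta(y-q^*)]=(\Lambda+1)\bar\rho$.

For $b\in\{0,1\}^m$ with $|b|$ ones, define
\[
G(b\mid\zeta)=(1-\tau)^{|b|}\tau^{m-|b|}+\zeta(1-\tau)^m(-1)^{m-|b|}.
\]
The first term equals $(1-\tau)^m\Lambda^{m-|b|}$. It is at least $(1-\tau)^m$, and at least $\Lambda(1-\tau)^m$ when $m-|b|$ is odd. Hence $G\ge0$.

Set $(\pi_j,\lambda_j)=(\ell,\Lambda)$ if $b_j=1$, and $(u,\Lambda^{-1})$ otherwise. Then $e(1-\pi_j)/\pi_j=(1-e)\lambda_j$. Both terms of $G$ factor over coordinates, and $(1-\tau)\Lambda+\tau/\Lambda=1$. So for every $C\subseteq\{1,\ldots,m\}$,
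\[
\sum_bG(b\mid\zeta)\prod_{j\in C}\lambda_j=1+\zeta(1-\Lambda^{-1})^m\,\ind\{|C|=m\}.
\]
Give $(y,\zeta,b)$ the measure $F(\mathrm dy,\mathrm d\zeta)\,G(b\mid\zeta)\prod_j(e/\pi_j)$, and treat units independently with probabilities $\pi_j$. The joint measure of $(y,\zeta)$ and the set $C$ of untreated units is
\[
F(\mathrm dy,\mathrm d\zeta)\,e^{m-|C|}(1-e)^{|C|}\big[1+\zeta(1-\Lambda^{-1})^m\,\ind\{|C|=m\}\big].
\]
Since $\E_F[\zeta]=0$, this is a probability measure. It reproduces the data, because $y$ is unobserved when $|C|=m$. Under it, the mean of $y$ is
\[
\E[Y(1)]+(1-e)^m(1-\Lambda^{-1})^m(\Lambda+1)\bar\rho,
\]
which is the stated value. Independent copies across clusters define the required $Q\in\Q(P)$.

\emph{Part (ii).} The covariates and the cluster-specific laws form a separating field, so $\psi^+\ge\psi^{\rm or}$.

For the upper bound, let $q_{i,J}$ be an empirical $\tau$-quantile of the $k=|J|$ outcomes, or $0$ if $k=0$. Let $F$ and $F_k$ be the true and empirical distribution functions in the cluster. The check risks at two points $q,q'$ differ by $\int_{q'}^q(F-\tau)$, and the empirical quantile minimizes the empirical risk. So its excess risk is at most $\int_0^1|F_k-F|$, whose mean is at most $1/(2\sqrt k)$. For all $k\ge0$, the expected excess risk is thus at most $(k+1)^{-1/2}$.

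Now $k$ is binomial with $m-1$ trials and success probability at least $1/\Lambda$, so $\E[1/(k+1)]\le\Lambda/m$. Jensen's inequality and \eqref{eq:clusterub} finish the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:highdim}}

\begin{proof}
Given $X$, the residual $R=Y-\psi_0Z$ is $\N(0,\Sigma)$ with $\Sigma=\sigma^2I+s^2XX^\top/p$. We use three standard facts about $XX^\top/p$. Its spectral distribution converges to the Marchenko--Pastur law, whose support has minimum $(1-\gamma^{-1/2})_+^2$. Its smallest eigenvalue converges to this number. Its largest eigenvalue stays bounded in probability. See \cite{baiyin} for the last two.

\emph{Part (i).} For small $b>0$, let $\Pi$ project onto the eigenvectors of the $k=\lfloor bn\rfloor$ smallest eigenvalues of $XX^\top$, breaking ties by a uniformly random rotation. Let $A=(n/k)\Pi$. By rotation invariance, $\Pi_{ii}\sim\textup{Beta}(k/2,(n-k)/2)$. These variables concentrate exponentially, so $\max_i|A_{ii}-1|\to0$ in probability. Also $\tr(A\Sigma)/n$ converges to a limit $\nu_b^2$, and $\nu_b\to\nu$ as $b\to0$.

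Use this $A$ with the list $\tilde\mu(z)=tz+t'$, where $t$ and $t'$ range over $\{j/n:|j|\le n^2\}$. Put $w=\nu_b/\kappa$. Up to an error $O(1/n)$, the list contains $\tilde\mu(z)=\psi_0z-wg(z-e)$, for which $r=R+wg(Z-e)$.

Given $X$ and $A$, the statistic $r^\top Ar/n$ has mean $\tr(A\Sigma)/n+w^2g$. Its variance is $O_P(1/n)$, since $\|A\|$ and $\|\Sigma\|$ are bounded in probability. Also $\hat H\to g+\kappa^2$. The upper endpoint for this pair therefore converges to
\[
\psi_0-wg+\sqrt{(g+\kappa^2)(\nu_b^2+w^2g)}=\psi_0+\kappa\nu_b .
\]
Replacing $w$ by $-w$ handles the lower endpoint. Take $b$ small.

\emph{Part (ii).} Let $\lambda$ be the smallest eigenvalue of $\Sigma$, so $\lambda\to\nu^2$. Given $X$, write $R$ as a Gaussian vector $S$ plus independent $\N(0,\lambda)$ noise. Apply Lemma \ref{lem:one} to each unit, given $(X,S)$. This produces a random population with the correct data law. Given $X$, its effects are i.i.d.\ with mean $\psi_0+c_\Lambda\sqrt\lambda$ and Gaussian tails. Apply honesty conditionally on this population, as in the proof of Theorem \ref{thm:sharp}(iii).

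\emph{Part (iii).} Given $X$ and the other units, $R_i$ is Gaussian. Its variance is $s^2/p$ times the squared distance from row $i$ of $X$ to the span of the other rows. That squared distance is $\chi^2_{p-n+1}$. Apply \eqref{eq:check} and \eqref{eq:clambda}.
\end{proof}

\end{document}
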